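# QuIC at Every Depth: From Statevector Injectivity to Measured Injectivity and Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** QuIC, due to Miller and Lee, embeds a graph as the sorted output distribution of a fixed quantum circuit. Their main theorem states that the one-repetition statevector determines the labeled graph. We prove that the *measured* two-qubit covariances determine it, at *every* repetition count. This holds for almost all positive angles and for all positive algebraic angles, including the published operating point. At the same angles, the sorted distribution identifies almost every graph up to isomorphism and separates every Cai–Fürer–Immerman pair over a connected cubic base. At generic angles, it is complete on all graphs once $18n^2$ leaves are attached to each vertex.

We also show that the original irrational-angle condition is too weak. Under that condition, Miller and Lee's multi-repetition conjecture fails at two repetitions, and their completeness corollary fails at one. Completeness on all graphs without added leaves remains open under our angle conditions.

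## I. Introduction

A graph embedding should ignore vertex names and still tell different graphs apart. For a quantum embedding, the second requirement must be met after measurement, because two different states can have the same outcome probabilities.

QuIC [1] uses one qubit per vertex. It applies a degree-dependent encoder and $r$ entangler–mixer rounds, then measures and sorts the probabilities. Theorem 3 of [1] shows that for $r=1$, with angles outside $\pi\mathbb Q$ and encoding angle below $\pi$, the statevector determines the labeled graph. Two gaps remain. First, the experiments in [1] favor $r=2$, where injectivity is only conjectured. Second, Corollary 4 of [1] asserts that the sorted distribution is complete, but its proof assumes that distinct statevectors stay distinct after measurement and sorting.

This paper addresses both gaps. We use transcendence to turn an equality at one angle triple into an identity along the line joining that triple to the origin. Near the origin, the circuit is described by independent random flip times, and a correlation inequality shows that every edge makes a strictly positive contribution.

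### A. Contributions

**Injectivity contributions.**

1. For every $r$, the covariance of two measured bits determines whether the two vertices are adjacent (Theorem 4).
2. At fixed $r$ and bounded degree, $O(\log n)$ shots recover the labeled graph (Corollary 10).

**Completeness contributions.**

3. For every $r$, the sorted distribution identifies almost every graph (Theorem 6). At generic angles it is complete on all graphs after a label-independent padding (Theorem 7).
4. No fixed level of the Weisfeiler–Leman (WL) hierarchy bounds the sorted distribution (Theorem 8).
5. Explicit examples refute the conjecture and the corollary of [1] as stated (Theorem 9).

## II. Related Work

### A. Graph Representations and Expressiveness

Cai, Fürer and Immerman (CFI) constructed, for each $k$, non-isomorphic graphs that $k$-WL cannot distinguish, using cubic base graphs [2]. Dawar and Wilsenach showed that graphs of this type can differ in their number of perfect matchings [3]. Our count of independent sets is in the same spirit. Babai, Erdős and Selkow labeled almost all graphs by adjacency to the vertices of highest degree [4]. Theorem 6 borrows that idea.

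### B. Quantum Models for Graph Discrimination

Szegedy conjectured that QAOA energies at sufficient depth separate all non-isomorphic graphs [5]. Gaussian boson sampling gives a complete family of invariants [6]. Djellabi and Henry separate automorphism orbits by Ising dynamics, for almost every initial state in a graph-dependent symmetry sector [7].

Apart from [1], the closest work is that of Beasley and Montanaro [8]. They recover a labeled graph from IQP or depth-one QAOA samples, with angles that shrink polynomially in $n$. For QAOA they read edges from the leading Taylor coefficient of a two-qubit correlator, as we do. They also study probability multiplicities within Hamming-weight sectors, which separate all the pairs they tested numerically.

### C. Positioning This Work

Compared with [1], Theorem 4 allows any repetition count and needs only measured two-qubit marginals. Its angle condition is stronger, and Theorem 9 shows that both extensions fail under the old condition. Compared with the reconstruction in [8], a single angle triple serves all graph sizes and all depths. We know of no earlier valid proof that the sorted QuIC distribution identifies almost all graphs.

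## III. QuIC Circuit Construction

Let $G$ be a simple graph on $V=[n]$, with degrees $d_v$, maximum degree $\Delta$ and neighborhoods $\Gamma(v)$. We identify bitstrings with subsets of $V$. Write $E[x]$ for the set of edges inside $x$, and $e_G(x)=|E[x]|$. The angles $(\theta_{\rm enc},\theta_{\rm ent},\theta_{\rm mix})$ are abbreviated to $(\theta,\gamma,\beta)$.

**Layers.** The circuit of [1] is $U(G)=(U_{\rm mix}U_{\rm ent})^rU_{\rm enc}$, where
$$
U_{\rm enc}=\bigotimes_v R_X(\phi_v),\qquad U_{\rm ent}=\prod_{uv\in E}R_{ZZ}^{(u,v)}(\gamma),\qquad U_{\rm mix}=R_X(\beta)^{\otimes n}.
$$
Here $R_P(\alpha)=e^{-i\alpha P/2}$ and $\phi_v=\theta d_v/\Delta$. As in [1], $\phi_v=0$ when $d_v=0$.

**Output.** Put $p_G(x)=|\langle x|U(G)|0^n\rangle|^2$, and let $\tilde p(G)$ be the sorted list of these numbers. Isomorphic graphs have the same list [1, Theorem 1]. Let $C_G(u,v)$ be the covariance of bits $u$ and $v$ under $p_G$.

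**Path sum.** Conjugating each qubit by $\mathrm{diag}(1,i)$ preserves the entangler and the probabilities. It replaces $R_X(\alpha)$ by the real rotation
$$
R(\alpha)=\begin{pmatrix}\cos\frac\alpha2&-\sin\frac\alpha2\\ \sin\frac\alpha2&\cos\frac\alpha2\end{pmatrix}.
$$
Up to a global phase, the entangler multiplies $|s\rangle$ by $q^{\mathrm{cut}(s)}$, where $q=e^{i\gamma}$. Hence $p_G(x)=|\psi_G(x)|^2$, with
$$
\psi_G(x)=\sum_{s_1,\dots,s_r\subseteq V}W_x(s)\,q^{K(s)},\qquad K(s)=\sum_{j=1}^r\mathrm{cut}(s_j), \tag{1}
$$
$$
W_x(s)=\prod_v\Big(R(\phi_v)_{s_1(v),0}\prod_{j=1}^rR(\beta)_{s_{j+1}(v),s_j(v)}\Big),\qquad s_{r+1}=x.
$$
We call $s=(s_1,\dots,s_r)$ a *history*.

### A. Parameter Selection

Let $\mathcal F$ be the ring of finite sums of terms $c\,e^{i(a_1\theta+a_2\gamma+a_3\beta)}$, with $c$ algebraic and $a_1,a_2,a_3$ rational. As functions of the angles, $p_G(x)$ and $C_G(u,v)$ belong to $\mathcal F$. A triple of positive angles is

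- *generic* if no nonzero member of $\mathcal F$ vanishes at it;
- *admissible* if every member of $\mathcal F$ that vanishes at it also vanishes at $(\lambda\theta,\lambda\gamma,\lambda\beta)$ for all real $\lambda$.

Generic triples are admissible.

**Lemma 1 (Available angles).** *Almost every positive triple is generic. Every triple of positive algebraic numbers is admissible, and it is generic if its entries are linearly independent over $\mathbb Q$.*

*Proof.* The ring $\mathcal F$ is countable, and a nonzero real-analytic function vanishes on a null set. This gives the first claim.

For an algebraic triple, collect equal exponents to write $F(\lambda\theta,\lambda\gamma,\lambda\beta)=\sum_jc_je^{i\lambda\mu_j}$, with algebraic $c_j$ and distinct algebraic $\mu_j$. The Lindemann–Weierstrass theorem [9] says that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Vanishing at $\lambda=1$ therefore forces every $c_j=0$. If the angles are independent over $\mathbb Q$, distinct exponent vectors give distinct $\mu_j$, so $F=0$. ∎

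Thus the operating point $(2.875,\,2,\,0.1)$ of [1] is admissible, as is every triple of positive floating-point numbers. The nearby triple $(2.875,\ 2+10^{-9}\sqrt2,\ 0.1+10^{-9}\sqrt3)$ is generic.

## IV. Mathematical Properties of the Ideal Circuit

The circuit is noiseless throughout, and $r\ge1$ is arbitrary unless specified. Each proof sketch below is completed in the Appendix.

### A. Small-Angle Expansion

Fix positive angles, and let $p_G(x;\lambda)$ be the probability at angles $(\lambda\theta,\lambda\gamma,\lambda\beta)$. Put $b_v=\phi_v+r\beta$. Without the entangler, this probability would be
$$
p^0_G(x;\lambda)=\prod_{v\in x}\sin^2\frac{\lambda b_v}2\prod_{v\notin x}\cos^2\frac{\lambda b_v}2 .
$$
Let $(T_v)$ be independent random variables with $\Pr[T_v=r]=\phi_v/b_v$ and $\Pr[T_v=j]=\beta/b_v$ for $j=0,\dots,r-1$. Define
$$
L_x=\sum_{v\in x}d_vT_v,\qquad M_x=\sum_{uv\in E[x]}\min(T_u,T_v),\qquad K_x=L_x-2M_x .
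$$

**Lemma 2 (Flip-time expansion).** *For fixed $G$ and $x$, as $\lambda\to0$,*
$$
p_G(x;\lambda)=p_G^0(x;\lambda)\big(1-\lambda^2\gamma^2\operatorname{Var}K_x+O(\lambda^4)\big).
$$

*Proof.* Rotation angles add, so the weights in (1) sum to $\prod_{v\in x}\sin(\lambda b_v/2)\prod_{v\notin x}\cos(\lambda b_v/2)$. This is nonzero for small $\lambda\ne0$. Dividing by it gives a real signed measure $\mu_\lambda$ on histories, which has mass one and is a product over the vertices.

If $v$ flips $f$ times, its factor in $W_x$ is $O(\lambda^f)$, and $f$ is odd exactly when $v\in x$. Hence $\mu_\lambda=\mu_0+O(\lambda^2)$ for the following probability measure $\mu_0$. Vertices outside $x$ never flip. Each $v\in x$ independently flips once, in the encoder with probability $\phi_v/b_v$ and in each mixer with probability $\beta/b_v$.

Under $\mu_0$, a vertex $v\in x$ therefore lies in the last $T_v$ of the sets $s_1,\dots,s_r$. Since $\mathrm{cut}(s_j)=\sum_{v\in s_j}d_v-2e_G(s_j)$, the variable $K(s)$ has the law of $K_x$. Finally,
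$$
\frac{p_G(x;\lambda)}{p^0_G(x;\lambda)}=\sum_{s,s'}\mu_\lambda(s)\mu_\lambda(s')\cos\big(\lambda\gamma(K(s)-K(s'))\big),
$$
and expanding the cosine gives the claim. ∎

Define the *variance defect*
$$
\delta_G(x)=\operatorname{Var}L_x-\operatorname{Var}K_x=4\operatorname{Cov}(M_x,L_x-M_x). \tag{2}
$$

**Lemma 3 (Edge positivity).** *If $x$ is an independent set, then $\delta_G(x)=0$. Otherwise $\delta_G(x)>0$.*

*Proof.* If $x$ is independent, then $M_x=0$. In general,
$$
L_x-M_x=\sum_{uv\in E[x]}\max(T_u,T_v)+\sum_{v\in x}|\Gamma(v)\setminus x|\,T_v .
$$
Harris's inequality [10] says that bounded, coordinatewise nondecreasing functions of independent real variables have nonnegative covariance. Every term in the bilinear expansion of (2) is therefore nonnegative.

For an edge $uv\in E[x]$, put $m=\min(T_u,T_v)$ and $m'=\max(T_u,T_v)$. From $mm'=T_uT_v$ and $m+m'=T_u+T_v$ we get
$$
\operatorname{Cov}(m,m')=\mathbb E[T_u-m]\;\mathbb E[T_v-m]>0. \tag{3}
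$$
The inequality is strict because $T_u$ and $T_v$ each take both values $0$ and $r$ with positive probability. ∎

### B. Injectivity

**Theorem 4 (Measured injectivity at every repetition count).** *Fix $r\ge1$ and an admissible triple. If $uv$ is an edge of a graph $G$, and $u',v'$ are distinct non-adjacent vertices of a graph $H$, then*
$$
C_G(u,v)\ne C_H(u',v').
$$
*In particular, for graphs on $[n]$, equality of the measured covariances implies $G=H$. So does equality of the output distributions, or of the statevectors up to a global phase.*

*Proof.* Sum Lemma 2 over all $x\supseteq S$. For $x\ne S$, the difference $p_G-p^0_G$ is $O(\lambda^{2|S|+4})$. Thus
$$
\sum_{x\supseteq S}p_G(x;\lambda)=\Big(\prod_{v\in S}\sin^2\frac{\lambda b_v}{2}\Big)\big(1-\lambda^2\gamma^2\operatorname{Var}K_S+O(\lambda^4)\big).
$$
Taking $S=\{u\},\{v\},\{u,v\}$ gives, for any graph and any $u\ne v$,
$$
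C_G(u,v;\lambda)=\tfrac1{16}\,b_u^2b_v^2\gamma^2\,\delta_G(\{u,v\})\,\lambda^6+O(\lambda^8).
$$
By Lemma 3, the coefficient of $\lambda^6$ is positive for an edge and zero for a non-edge. So $C_G(u,v)-C_H(u',v')$ does not vanish on the whole line. By admissibility, it does not vanish at $\lambda=1$. ∎

This proves the multi-repetition conjecture of [1] at admissible angles, without its assumption that the two encoders coincide.

### C. Completeness

Sorting discards the bitstrings, so Theorem 4 does not apply to $\tilde p$. The next lemma recovers part of what is lost.

**Lemma 5 (Outcome matching).** *Suppose that the angles are admissible and $\tilde p(G)=\tilde p(H)$. After relabeling $H$, every vertex has the same degree in both graphs, and there is a permutation $\sigma$ of the subsets of $V$ with these properties:*

1. *$p_G(x;\lambda)=p_H(\sigma x;\lambda)$ for all real $\lambda$. If the angles are generic, then $p_G(x)=p_H(\sigma x)$ at every angle triple.*
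2. *$|\sigma x|=|x|$ and $\prod_{v\in\sigma x}b_v=\prod_{v\in x}b_v$.*
3. *If $x$ and $\sigma x$ have the same multiset of degrees, then $\delta_G(x)=\delta_H(\sigma x)$.*

*Proof.* The length of the list determines $n$. Choose $\sigma$ to match equal entries. Property 1 follows from the definitions of admissible and generic. The leading term of $p_G(x;\lambda)$ is $\prod_{v\in x}(\lambda b_v/2)^2$, which gives property 2.

Relabel $H$ so that $\sigma$ fixes every singleton. The two graphs then share $b_v$, $\phi_v$, the law of $T_v$, and $p^0$. By Lemma 2 at $x=\{v\}$, they also share $d_v^2\operatorname{Var}T_v$. If $\phi_v>0$, the variance is positive and the degrees agree. If $\phi_v=0$, both degrees are zero.

Finally, $p^0(x;\lambda)$ and $\operatorname{Var}L_x$ depend on $x$ only through its degree multiset. Lemma 2 then gives property 3. ∎

**Theorem 6 (Almost all graphs are identified).** *Fix $r\ge1$ and an admissible triple, and let $G$ be a uniformly random graph on $[n]$. With probability $1-o(1)$, every graph $H$ with $\tilde p(H)=\tilde p(G)$ is isomorphic to $G$.*

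*Proof sketch.* Values of $\lambda$ at which the mixer is trivial show that $\sigma$ preserves the degree multiset of a small set avoiding the top-degree vertex. The defect then shows that it preserves the edge count. Counting such sets recovers adjacency to the high-degree vertices, and then all other adjacencies. See Appendix A.

For an $n$-vertex graph $G$, let $G^+$ be obtained by attaching $18n^2$ new leaves to each vertex. This operation does not use the vertex labels.

**Theorem 7 (Complete embedding on isomorphism classes).** *Fix $r\ge1$ and a generic triple. For all graphs $G$ and $H$,*
$$
\tilde p(G^+)=\tilde p(H^+)\iff G\cong H .
$$

*Proof sketch.* One outcome selects a different number of leaves at each vertex, and so assigns each vertex a frequency in $\gamma$. We arrange for these frequencies to have distinct pairwise sums. The term of first order in the mixer identifies the vertices, and the term of second order identifies the edges. See Appendix B.

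**Theorem 8 (Regular graphs and CFI pairs).** *Fix $r\ge1$ and an admissible triple. If $G$ is regular and $\tilde p(G)=\tilde p(H)$, then $G$ and $H$ have equally many independent sets of each size. The untwisted and twisted CFI graphs over any connected cubic base have different sorted distributions.*

*Proof sketch.* Lemmas 3 and 5 show that $\sigma$ preserves independence. A signed sum over all twistings shows that the two CFI graphs have different numbers of independent sets. See Appendix C.

By [2], it follows that for each $k$ the ideal embedding separates a pair that $k$-WL does not.

### D. Failure of the Irrational-Angle Condition

**Theorem 9 (Counterexamples).** *Each of the following holds for some $\theta,\gamma,\beta\in(0,\pi)\setminus\pi\mathbb Q$.*

1. *Two distinct labeled 4-cycles, which have the same encoder, have equal output distributions at $r=1$ and equal statevectors at $r=2$.*
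2. *The non-isomorphic graphs $K_3\sqcup K_3$ and $K_3\sqcup3K_1$ have equal output distributions at $r=1$.*

Appendix D gives the angles and the proof. Part 1 refutes the multi-repetition conjecture of [1] as stated, and part 2 refutes Corollary 4 of [1]. Neither conflicts with the statevector theorem of [1].

### E. From Ideal Distributions to Finite Shots

**Corollary 10 (Logarithmically many shots).** *Fix $r$, a degree bound $D$ and an admissible triple. Every labeled $n$-vertex graph of maximum degree at most $D$ can be recovered with probability at least $1-\eta$ from $O(\log(n/\eta))$ shots. The constant depends only on $r$, $D$ and the angles.*

*Proof.* We use the light-cone argument familiar from QAOA [11]. Conjugation by an entangler extends the support of an observable by at most one hop, and conjugation by a mixer does not extend it. So $C_G(u,v)$ depends only on $\Delta$ and on the degree-labeled subgraph within distance $r$ of the marked pair $u,v$.

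Over all graphs of degree at most $D$, the covariance therefore takes finitely many values. By Theorem 4, the values on edges are at some distance $g>0$ from the values on non-edges. By Hoeffding's inequality and a union bound, $O(g^{-2}\log(n/\eta))$ shots estimate all one- and two-bit marginals to within $g/10$. This gives every covariance to within $3g/10$, which decides every adjacency. ∎

## V. Discussion

The irrational-angle condition excludes periodicity in each angle separately. Once amplitudes interfere, the three angles can also satisfy joint algebraic relations, and Theorem 9 exhibits two of them. Admissibility excludes such accidents while still allowing rational angles.

**Limitations.** We do not prove that $\tilde p(G)$ itself is complete on all graphs. Theorem 7 uses $O(n^3)$ qubits and requires generic angles, so it does not cover rational triples. Theorems 6–8 concern the full distribution in exact arithmetic, and give no guarantee under noise or head truncation. Corollary 10 uses labeled samples, and its constant may be large. None of these results is an efficient isomorphism test.

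**Future work.** The main remaining question is whether the leaves in Theorem 7 can be removed. A quantitative bound on the gap $g$ in Corollary 10 would also be useful.

## VI. Conclusion

At admissible angles, measured two-qubit statistics of QuIC determine the labeled graph at every depth, including the two-repetition configuration used in practice. After sorting, the embedding still identifies almost every graph and separates CFI pairs over cubic bases. At generic angles, adding leaves makes it complete on all graphs.

## Appendix: Mathematical Proofs

### A. Almost All Graphs (Theorem 6)

Let $k=\lceil30\ln n\rceil$, and take $n$ large in terms of $r$ and the angles.

**Step 1: properties of the random graph.** List the vertices as $v_0,v_1,\dots$ by non-increasing degree. Put $A=\{v_1,\dots,v_k\}$, $B=V\setminus(A\cup\{v_0\})$ and $\Gamma_A(v)=\Gamma(v)\cap A$. With probability $1-o(1)$:

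- (P1) Every degree is within $\sqrt{n\ln n}$ of $(n-1)/2$.
- (P2) The $k+2$ largest degrees differ pairwise by at least $4$.
- (P3) For all distinct $u,v,w\in B$, we have $\Gamma_A(w)\not\subseteq\Gamma_A(u)\cup\Gamma_A(v)$.

Property (P1) follows from Hoeffding's inequality. Property (P2) follows from the degree-gap theorem of [12]: if $m\to\infty$, $m=o((n/\log n)^{1/4})$ and $\alpha(n)\to0$, then with probability $1-o(1)$ the consecutive gaps among the $m$ largest degrees are at least $\alpha(n)m^{-2}(n/\log n)^{1/2}$.

For (P3), fix distinct $u,v,w\in V$. Let $A'$ consist of the vertices of ranks $2,\dots,k+1$ by degree in $G-\{u,v,w\}$, with ties broken by label. This set is independent of the edges meeting $u,v,w$. The probability that no vertex of $A'$ is adjacent to $w$ and to neither $u$ nor $v$ is therefore $(7/8)^k=o(n^{-3})$. If (P2) holds and $u,v,w\in B$, then $A'=A$, because the deletion lowers each degree by at most $3$. A union bound gives (P3).

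Assume (P1)–(P3) and $\tilde p(H)=\tilde p(G)$, and apply Lemma 5. Call $x$ *small* if $|x|\le k+2$ and $v_0\notin x$.

**Step 2: $\sigma$ preserves the degree multiset of a small set $x$.** Put $\rho=\theta/\beta$. At $\lambda=2\pi j/\beta$ with $j\in\mathbb Z$, the mixer is $\pm I$. Thus, for $\tau=\pi j\rho/\Delta$,
$$
\prod_{v\in x}\sin^2(\tau d_v)\prod_{v\notin x}\cos^2(\tau d_v)=\prod_{v\in\sigma x}\sin^2(\tau d_v)\prod_{v\notin\sigma x}\cos^2(\tau d_v). \tag{4}
$$
We use the fact that the function $\tau\mapsto\prod_i\tan^2(\tau g_i)$ determines a multiset of positive integers $g_i$. Its first positive pole is at $\pi/(2\max_i g_i)$, so one can remove the largest factor and repeat.

If $\rho$ is irrational, the values $\tau$ are dense modulo $\pi$, and (4) holds for all $\tau$. Dividing by $\prod_v\cos^2(\tau d_v)$ proves the claim.

Otherwise $\rho=a/c$ for positive integers $a,c$. Take $j=c$, so that $\tau=\pi a/\Delta$, and put $g_v=\Delta-d_v$. By (P1), $0\le\tau g_v<\pi/2$. Since $\tau d_v=\pi a-\tau g_v$, equation (4) gives
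$$
\prod_{v\in x}\tan(\tau g_v)=\prod_{v\in\sigma x}\tan(\tau g_v). \tag{5}
$$
The left side is positive, so $v_0\notin\sigma x$. Since $|x|=|\sigma x|$, equation (5) says that $\zeta=e^{2i\tau}$ is a root of the integer polynomial
$$
\prod_{v\in x}(z^{g_v}-1)\prod_{v\in\sigma x}(z^{g_v}+1)-\prod_{v\in\sigma x}(z^{g_v}-1)\prod_{v\in x}(z^{g_v}+1).
$$
This polynomial has degree $O(k\sqrt{n\log n})$. But $\zeta$ is a root of unity of order $N\ge\Delta/a$, and its degree over $\mathbb Q$ is Euler's $\varphi(N)=N^{1-o(1)}\ge n^{0.9}$. The polynomial is therefore zero. So (5) is an identity in $\tau$, and the multisets agree.

**Step 3: $\sigma$ preserves the edge count of a small set $x$.** Let $T,T'$ be independent, each with the law of $T_v$ for $\phi_v=\theta$. Put $\kappa=\operatorname{Cov}(T,\min(T,T'))$. By symmetry and (3),
$$
2\kappa=\operatorname{Var}\min(T,T')+\operatorname{Cov}(\min(T,T'),\max(T,T'))>0 .
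$$
Let $\varepsilon=\sqrt{\log n/n}$. By (P1), $d_v=n/2+O(n\varepsilon)$ and $\phi_v=\theta+O(\varepsilon)$. Hence $\operatorname{Cov}(T_u,\min(T_u,T_v))=\kappa+O(\varepsilon)$ for all $u\ne v$.

Each edge of $E[x]$ therefore contributes $\kappa n+O(n\varepsilon)$ to $\operatorname{Cov}(M_x,L_x)$. Also $\operatorname{Var}M_x=O(k^4)$. By (2),
$$
\delta_G(x)=4\kappa n\,e_G(x)+O(k^2n\varepsilon+k^4).
$$
The same estimate holds for $\sigma x$ in $H$, because $H$ has the same degrees. By Step 2 and Lemma 5, the two defects are equal. The error is $o(n)$, so $e_G(x)=e_H(\sigma x)$.

**Step 4: reconstruction.** By Steps 2 and 3, $G$ and $H$ have equally many small sets with any given degree multiset and edge count. Each vertex of $A$ is the only vertex of its degree, so the degree multiset of a set determines its intersection $S$ with $A$.

First take the sets $S\subseteq A$ themselves. We get $e_G(S)=e_H(S)$, so $G[A]=H[A]$.

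Next count the sets $S\cup\{w\}$ with $w\in B$, $d_w=d$, and exactly $e_G(S)$ edges. This is the number of vertices of degree $d$ in $B$ with $\Gamma_A(w)\subseteq A\setminus S$. By Möbius inversion over $S$, the multiset of sets $\Gamma_A(w)$ in each degree class is the same in both graphs. Relabel $H$ within the degree classes of $B$ so that $\Gamma_A(w)$ agrees for every $w\in B$. This changes none of the counts.

Now fix distinct $u,v\in B$, and put $S=A\setminus(\Gamma_A(u)\cup\Gamma_A(v))$. Count the pairs $y\subseteq B$ for which $S\cup y$ has exactly $e_G(S)$ edges. By (P3), in both graphs $u$ and $v$ are the only vertices of $B$ with no neighbor in $S$. The count is thus $0$ if $u,v$ are adjacent and $1$ otherwise.

Hence $G-v_0=H-v_0$. All degrees agree, so the neighbors of $v_0$ agree too. ∎

### B. Completeness After Padding (Theorem 7)

If $G\cong H$, then $G^+\cong H^+$, and the sorted distributions agree. Conversely, suppose they agree. Then $G$ and $H$ have the same order $n$, and we may assume $n\ge2$. Put $m=18n^2$ and apply Lemma 5 to $G^+$ and $H^+$. Degrees below refer to the padded graphs. The original vertices are called *core* vertices, and they satisfy $m\le d_v<m+n$.

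**Step 1: choice of outcome.** We use the Erdős–Turán construction [13]. Take a prime $\ell$ with $n<\ell\le2n$, and put $a_v=2\ell v+(v^2\bmod\ell)$ for $v\in[n]$. The sum $a_u+a_v$ determines $u+v$ and $u^2+v^2\bmod\ell$, hence the pair $\{u,v\}$. Also $2n<a_v<6n^2$.

For each core vertex $v$ of $G^+$, choose $h_v\in\{3a_v,3a_v+1\}$ with the parity of $d_v$. The $h_v$ are distinct, they lie in $[n,m]$, and distinct pairs have distinct sums. Let $x$ consist of $k_v=(d_v-h_v)/2\in[0,m]$ leaves at each $v$.

Leaves have a strictly smaller value of $b_v$ than core vertices. By property 2 of Lemma 5, $\sigma x$ also consists of $|x|$ leaves. For a core vertex $v$ of $H^+$, let $d'_v$ be its degree, let $k'_v$ be the number of its leaves in $\sigma x$, and put $h'_v=d'_v-2k'_v$.

**Step 2: expansion in the mixer.** By genericity, $p_{G^+}(x)=p_{H^+}(\sigma x)$ at all angles. Set $\theta=1$, $y_v=\tan(\phi_v/2)>0$ and $t=\tan(\beta/2)$. Divide (1) by the term of the constant history $s_1=\dots=s_r=x$, and call the quotient $\Psi$. It is a polynomial in $t$ with constant term $1$. Define $\Psi'$ likewise for $(H^+,\sigma x)$. The two divisors have equal modulus, so $|\Psi|=|\Psi'|$ for all real $t$ and $\gamma$.

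For every vertex put $h_v=\mathrm{cut}(x\triangle\{v\})-\mathrm{cut}(x)$. This agrees with Step 1 on the core. It is $-1$ on leaves in $x$ and $1$ on other leaves. Put $\omega_v=1/y_v$ for $v\in x$ and $\omega_v=-y_v$ otherwise. Let $\epsilon_{uv}$ be $0$ for a non-edge, $-1$ for an edge cut by $x$, and $1$ for any other edge.

The histories with one or two flips inside mixers contribute as follows.

- A flip of $v$ in mixer $j$ contributes $t\,\omega_vq^{jh_v}$.
- Flips of $v$ in mixers $j<j'$ contribute $-t^2q^{(j'-j)h_v}$.
- Flips of $u\ne v$ in mixers $j,j'$ contribute $t^2\omega_u\omega_v\,q^{jh_u+j'h_v-2\epsilon_{uv}\min(j,j')}$.

Taking the logarithm cancels the terms of non-adjacent pairs:
$$
\log\Psi=t\sum_v\omega_v\sum_{j=1}^rq^{jh_v}+t^2\Big(\sum_vS_v+\sum_{uv\in E(G^+)}F_{uv}\Big)+O(t^3).
$$
Here $S_v$ is a function of $q$ determined by $(\omega_v,h_v)$, and
$$
F_{uv}=\omega_u\omega_v\sum_{j,j'=1}^rq^{jh_u+j'h_v}\big(q^{-2\epsilon_{uv}\min(j,j')}-1\big).
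$$
The coefficients of $\log\Psi$ and $\log\Psi'$ have equal real parts.

**Step 3: the first order identifies the vertices.** The leaves contribute equally on both sides. With $c_h(\gamma)=\sum_{j=1}^r\cos(jh\gamma)$, we are left with
$$
\sum_{v\text{ core}}y_v\,c_{h_v}=\sum_{v\text{ core}}y'_v\,c_{|h'_v|}.
$$
The functions $c_h$ for $h\ge0$ have distinct degrees $rh$, so they are linearly independent. The left side involves $n$ distinct functions with positive coefficients, and the right side has $n$ terms. We can therefore label the core of $H^+$ so that $|h'_v|=h_v$ and $y'_v=y_v$. The maximum degrees agree, so $d'_v=d_v$.

Summing over the core gives $\sum h'_v=\sum d_v-2|x|=\sum h_v$. This forces $h'_v=h_v$, and hence $k'_v=k_v$, for every core vertex.

**Step 4: the second order identifies the edges.** By Step 3, all terms $S_v$ and all terms $F_{uv}$ of pendant edges cancel between the two sides. What remains is
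$$
\sum_{uv\in E(G)}\operatorname{Re}F_{uv}=\sum_{uv\in E(H)}\operatorname{Re}F_{uv},
$$
with the same functions $F_{uv}$ on both sides and $\epsilon_{uv}=1$ throughout. Every exponent of $q$ in $F_{uv}$ lies in $[0,r(h_u+h_v)]$, and the largest has coefficient $-y_uy_v\ne0$. Thus $\operatorname{Re}F_{uv}$ is a cosine polynomial of degree exactly $r(h_u+h_v)$. These degrees are distinct for distinct pairs, so the polynomials are linearly independent. Therefore $E(G)=E(H)$. ∎

### C. Regular Graphs and CFI Pairs (Theorem 8)

If $G$ is regular, then by Lemma 5 so is $H$, and $x$ and $\sigma x$ always have the same degree multiset. Hence $\delta_G(x)=\delta_H(\sigma x)$. By Lemma 3, $\sigma$ restricts to a size-preserving bijection between the independent sets.

We recall the CFI construction [2] in the form used in [1]. Let $(V_0,E_0)$ be a connected cubic base graph. The gadget at $v$ has two vertices $e_v^0,e_v^1$ for each incident edge $e$. It also has an inner vertex for each even-weight $s\in\{0,1\}^3$, adjacent to the three vertices $e_v^{s_e}$.

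For $\chi\in\{0,1\}^{E_0}$, the graph $G_\chi$ joins $e_u^a$ to $e_v^{a\oplus\chi_e}$ for each $e=uv$ and $a\in\{0,1\}$. It is cubic, and its isomorphism type depends only on the parity of $|\chi|$ [2]. Writing $I(\chi)$ for its number of independent sets, it suffices to show that
$$
\Sigma=\sum_\chi(-1)^{|\chi|}I(\chi)\ne0 .
$$

Fix a vertex set $x$ that is independent inside every gadget. Its contribution to $\Sigma$ is the product over $e=uv\in E_0$ of
$$
\mathbf 1[x\text{ spans no straight bridge at }e]-\mathbf 1[x\text{ spans no crossed bridge at }e].
$$
This factor vanishes unless $x$ contains exactly one vertex $e_u^a$ and exactly one vertex $e_v^b$. In that case it equals $-(-1)^{a+b}$. The sum therefore factors over the gadgets.

Suppose $x$ selects the vertices $e_v^{a_e}$ of a gadget, where $a\in\{0,1\}^3$. The only inner vertex that can be added is the bitwise complement of $a$, which exists exactly when $|a|$ is odd. Each gadget thus contributes $4\cdot1-4\cdot2=-4$, and $\Sigma=(-1)^{|E_0|}(-4)^{|V_0|}\ne0$. ∎

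### D. Counterexamples (Theorem 9)

We use Niven's theorem [14]: if $\alpha\in\pi\mathbb Q$ and $\cos\alpha$ is rational, then $\cos\alpha\in\{0,\pm\frac12,\pm1\}$.

**Part 1.** Take
$$
\theta=\arccos(-\tfrac13),\qquad\gamma=\tfrac12\arccos\tfrac1{10},\qquad\beta=\arccos\tfrac13 .
$$
None of these lies in $\pi\mathbb Q$. We have $y=\tan(\theta/2)=\sqrt2$ and $t=\tan(\beta/2)=1/\sqrt2$, and $Q=q^2$ satisfies $5Q^2-Q+5=0$.

Let $G$ be the cycle $1,2,3,4$. By (1), its one-repetition amplitude at $x$ is a factor depending only on $|x|$, times
$$
Z(x)=\sum_{s\subseteq V}q^{\mathrm{cut}(s)}\prod_{v\in s}w_v .
$$
Here $w_v=y/t=2$ for $v\in x$, and $w_v=-ty=-1$ otherwise. Summing the sixteen terms gives
$$
Z(\{1,2\})=5-Q-4Q^2=(1-Q)(5+4Q),\qquad Z(\{1,3\})=5(1-Q)^2 .
$$
The equation for $Q$ says that $5+4Q=5Q(1-Q)$, so $Z(\{1,2\})=Q\,Z(\{1,3\})$.

The automorphism group of $G$ is transitive on subsets of each size other than $2$. On pairs it has two orbits, represented by $\{1,2\}$ and $\{1,3\}$. Since $|Q|=1$, the one-repetition distribution is invariant under all qubit permutations.

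These two pairs have cuts $2$ and $4$. The second entangler multiplies their amplitudes by $Q$ and $Q^2$, which makes them equal. The state is then invariant under all qubit permutations, and it stays so under the last mixer and the return to the original basis. Relabeling $G$ only permutes the qubits. So $G$ and the cycle $1,3,2,4$ have equal distributions at $r=1$ and equal statevectors at $r=2$.

**Part 2.** Both graphs have $\Delta=2$, and the distribution factors over components. It suffices to make a triangle produce the same distribution as three isolated vertices. By symmetry, this means $\langle Z_1\cdots Z_j\rangle=\cos^j\beta$ at the output, for $j=1,2,3$.

*Moments.* Put $c=\cos\theta$, $s=\sin\theta$ and $\mu=\sin^2\gamma$. After the encoder, each qubit of the triangle has $(\langle X\rangle,\langle Y\rangle,\langle Z\rangle)=(0,-s,c)$. Conjugation by the entangler multiplies a Pauli string by $\cos\gamma-i\sin\gamma\,Z_uZ_v$ for each $Z_uZ_v$ that anticommutes with it. Terms containing an $X$ have zero expectation. After the entangler, therefore,
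$$
\begin{aligned}
\langle Y_1\rangle&=-s(1-\mu-\mu c^2),&\langle Y_1Z_2\rangle&=-sc(1-2\mu),\\
\langle Y_1Z_2Z_3\rangle&=-s((1-\mu)c^2-\mu),&\langle Y_1Y_2\rangle&=s^2(1-\mu),\\
\langle Y_1Y_2Z_3\rangle&=cs^2(1-\mu),&\langle Y_1Y_2Y_3\rangle&=-s^3,
\end{aligned}
$$
and $\langle Z_1\cdots Z_j\rangle=c^j$.

Conjugation by the mixer sends $Z$ to $Z\cos\beta+Y\sin\beta$. Put $\nu=s\tan\beta$ and $z=c-\nu$. The three output moments, divided by $\cos^j\beta$, are
$$
m_1=z+\mu\nu(1+c^2),\qquad m_2=z^2+\mu\nu(3c+z),\qquad m_3=z^3+3\mu\nu(1+cz).
$$

*Angles.* The polynomial $f(X)=X^4-4X^3+2X^2+2X+1$ changes sign on $(1.51,1.52)$. Let $\xi$ be a root in that interval, and set
$$
c=\frac1\xi,\qquad z=3\xi-\xi^2-1,\qquad\nu=c-z,\qquad\mu=\frac{1-z}{\nu(1+c^2)} .
$$
The bounds on $\xi$ give
$$
c^2\in(0.43,0.44),\qquad\mu\in(0.29,0.30),\qquad\cos^2\beta=\frac{1-c^2}{1-c^2+\nu^2}\in(0.61,0.63). \tag{6}
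$$
These values are realized by angles in $(0,\pi)$, namely $(\theta,\gamma,\beta)\approx(0.848,\,0.575,\,2.476)$.

The choice of $\mu$ gives $m_1=1$. The choice of $z$ gives $3c+z=(1+z)(1+c^2)$, so $m_2=1$. Finally, expansion shows that
$$
(1+z+z^2)(1+\xi^2)-3\xi(\xi+z)=(\xi-1)^2f(\xi)=0 .
$$
Thus $3(1+cz)=(1+z+z^2)(1+c^2)$, so $m_3=1$.

*Irrationality.* The polynomial $f(1+X)=X^4-4X^2-2X+2$ is irreducible by Eisenstein's criterion. Its resolvent cubic $X^3+4X^2-8X-36$ has no integer root, so its Galois group is $A_4$ or $S_4$. The only subfield of $\mathbb Q(\xi)$ that is Galois over $\mathbb Q$ is therefore $\mathbb Q$ itself.

The squared cosine of each of our three angles lies in $\mathbb Q(\xi)$. If one of the angles were in $\pi\mathbb Q$, its squared cosine would also lie in a cyclotomic field. It would then generate a Galois extension, and so be rational. By Niven's theorem for the doubled angle, it would belong to $\{0,\frac14,\frac12,\frac34,1\}$. This contradicts (6). ∎
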